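# Programmable Clustering with Side Conditions: A Classification of the Universal Criteria

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gollapudi, Kumar, and Sivakumar showed that one first-order clustering criterion, local well-separation, is fixed-parameter tractable in the number $k$ of clusters. Their algorithm lists the solutions, so it can also enforce any first-order side condition. We determine exactly which universal first-order criteria on finite metrics admit such a listing algorithm, and give one that runs in time $2^{k^{O(1)}}n^{O(1)}$ for each of them.

More precisely, the universal criteria fall into four classes. When first-order side conditions on additional input relations are allowed, the problem is, respectively, polynomial; fixed-parameter tractable but NP-complete; polynomial for fixed $k$ but W[1]-hard; or NP-complete for $k=2$. The class can be computed from the formula.

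**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; F.4.1 [Mathematical Logic]; I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Algorithms, Theory

**Keywords:** Clustering; Universal sentence; Fixed-parameter tractability

## 1. INTRODUCTION

A user of a clustering algorithm can often say what an acceptable answer looks like without naming a function to optimize. Gollapudi, Kumar, and Sivakumar [13] turned this into a framework: the user writes a first-order sentence about distances and clusters, and the algorithm looks for a partition of $n$ points into $k$ clusters that satisfies it. Their main algorithm [13, Theorem 12] concerns *locally well-separated* clusterings, in which each point is strictly closer to every member of its own cluster than to any other point. Its running time is $O(n^22^k)$.

For that one sentence the decision problem is well understood. The admissible clusters are the Apresjan clusters, studied by Bryant and Berry [10]. Balcan, Blum, and Vempala [6], who call the criterion strict separation, show that every solution is a pruning of the single-linkage tree. A routine dynamic program on that tree then takes $O(n^2)$ time for all $k$, and we regard this bound as known. Ackerman and Dasgupta [1] find, in one pass, $2^{k-1}$ points that represent the clusters of all solutions. Noisy versions of the criterion are treated in [6, 7], where large clusters are recovered approximately.

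All of these algorithms are tailored to their criteria. A programmer needs to know what happens when the sentence changes. We answer this for all *universal* sentences, those that forbid finitely many local configurations. The algorithm of [13] lists candidates and tests them, so it remains fixed-parameter tractable whatever first-order side condition is added. We extend this form of the theorem, and find the exact point at which it stops being true.

Our main result, Theorem 5, divides the universal criteria into four classes by means of three obstructions. In the first class, all valid clusterings can be listed in polynomial time. In the second, those with at most $k$ clusters can be listed in time $2^{k^{O(1)}}n^{O(1)}$, and in the third in time $n^{O(k^2)}$. One fixed side condition, on three extra input relations, makes every criterion of the second class NP-complete, every criterion of the third W[1]-hard, and every criterion of the fourth NP-complete for $k=2$. The classification is decidable. The hardness results need the side condition: the criterion "true" is in the fourth class, and is trivial by itself. The corresponding lower bounds for listing are unconditional.

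The central step is a bound on the number of valid clusterings in which *the exponent of $n$ does not depend on $k$* (Theorem 9). As an application, local well-separation remains fixed-parameter tractable when each point may disregard a constant number of its cluster-mates and a constant number of disjoint violations is also forgiven. No assumption on cluster sizes is needed. For the original criterion, we also build a tree containing all solutions in time $O(nk+4^k)$, which for small $k$ is far below the size of the distance matrix.

The proofs draw on several sources. Anand et al. [2, 3] list the solutions of complete Boolean constraint problems by combining the Sauer–Shelah lemma with one-variable extensions; our two easy upper bounds follow their scheme. Our main obstruction is a product of the unavoidable patterns of Balogh and Bollobás [8] and Anstee and Lu [4]. Similar products occur in the theory of forbidden configurations [5] and in the notion of dp-rank [15]. To find the product we combine the counting in Erdős's box theorem [12] with a conditioning argument in the spirit of correlation rounding [17]. Enlarging a homogeneous model of a universal sentence is an idea of Ramsey [18].

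## 2. MODELS AND DEFINITIONS

Throughout, $(X,d)$ is a metric on $n$ points, possibly with ties, and two distances can be compared in unit time. We write $[m]=\{1,\dots,m\}$. A *clustering* is a partition of $X$, and $C(x,y)$ says that $x$ and $y$ share a cluster.

**DEFINITION 1 (UNIVERSAL CRITERION).** *A universal criterion is a sentence $\varphi=\forall x_1\cdots\forall x_q\,\theta$, where $\theta$ is a Boolean combination of atoms of the forms $C(x,y)$, $x=y$, and $d(u,v)<d(x,y)$. A clustering is valid if it satisfies $\varphi$. We let $N(n,k)$ be the largest number of valid clusterings with at most $k$ clusters, over all metrics with at most $n$ points.*

The other relations in the vocabulary of [13] add nothing on metrics: *zero* is equality, *triangle* always holds, and *equal* is a combination of comparisons. Adding dummy variables, we assume $q\ge 6$. All implicit constants may depend on the sentences involved.

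We use two facts without further comment. First, a clustering is valid exactly when its restrictions to all sets of at most $q$ points are valid; in particular, restrictions of valid clusterings are valid. Second, a bijection that preserves comparisons of distances preserves validity.

**DEFINITION 2 (SIDE CONDITION).** *A side condition is a first-order sentence $\psi$, with any quantifiers, built from the atoms above and additional relation symbols. In the problem $\mathrm{CLUSTER}(\varphi,\psi)$, the input consists of $(X,d)$, the additional relations on $X$, and $k\le n$. The question is whether some clustering with exactly $k$ clusters satisfies $\varphi\wedge\psi$.*

Extensions of the vocabulary are explicitly allowed in [13]. Must-link and cannot-link constraints are simple examples. Every problem $\mathrm{CLUSTER}(\varphi,\psi)$ is in NP.

We now define the obstructions. In a grid $[p]\times[m]$, the point $(i,t)$ has *row* $i$ and *position* $t$.

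**DEFINITION 3 (SWITCH, SELECTOR, FREE SET).**

*(a) A $p$-switch is a metric on $[p]\times[2]$ such that, for every $I\subseteq[p]$, some valid clustering separates $(i,1)$ from $(i,2)$ exactly for $i\in I$.*

*(b) For $m\ge2$, a $(p,m)$-selector is a metric on $[p]\times[m]$ such that, for every $a\in[m]^p$, some valid clustering has the following form in every row $i$. The points $(i,t)$ with $t<a_i$ lie in one cluster and are separated from $(i,a_i)$, and the points $(i,t)$ with $t>a_i$ lie in one cluster.*

*(c) A free set is a metric in which every clustering with at most two clusters is valid.*

*We say that $\varphi$ has switches, selectors, or free sets if these exist in all sizes (for selectors, for all $p$ and $m$).*

Deleting rows from a switch or a selector leaves a switch or a selector. Likewise, keeping any $m'\ge 2$ points from each row of a selector leaves a selector.

**PROPOSITION 4.** *If $\varphi$ has free sets then it has selectors, and if it has selectors then it has switches.*

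**PROOF.** Arrange a free set of $pm$ points as a grid, and separate the points $(i,a_i)$ from the rest. This gives a selector. In a $(p,3)$-selector, positions 1 and 2 of row $i$ are separated if $a_i=2$ and together if $a_i=3$. These two positions therefore form a $p$-switch. □

**THEOREM 5 (MAIN THEOREM).** *There is a side condition $\psi_0$, with three additional binary relations, such that every universal criterion $\varphi$ falls under exactly one of the following cases.*

1. *$\varphi$ does not have switches. Then $N(n,n)\le n^{O(1)}$, and $\mathrm{CLUSTER}(\varphi,\psi)$ is in P for every $\psi$.*

2. *$\varphi$ has switches but not selectors. Then $2^{\lfloor k/2\rfloor}\le N(n,k)\le 2^{k^{O(1)}}n^{O(1)}$ for $k\le n$. For every $\psi$, $\mathrm{CLUSTER}(\varphi,\psi)$ is solvable in time $2^{k^{O(1)}}n^{O(1)}$, while $\mathrm{CLUSTER}(\varphi,\psi_0)$ is NP-complete.*

3. *$\varphi$ has selectors but not free sets. Then $(n/k)^{\lfloor k/3\rfloor}\le N(n,k)\le n^{O(k^2)}$ for $3k\le n$. For every $\psi$, $\mathrm{CLUSTER}(\varphi,\psi)$ is solvable in time $n^{O(k^2)}$, while $\mathrm{CLUSTER}(\varphi,\psi_0)$ is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis (ETH), the latter has no $f(k)n^{o(k)}$-time algorithm for any computable $f$.*

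4. *$\varphi$ has free sets. Then $N(n,2)=2^{n-1}$, and $\mathrm{CLUSTER}(\varphi,\psi_0)$ is NP-complete for $k=2$.*

*In cases 1–3, all valid clusterings with at most $k$ clusters can be listed within the stated time. There is an algorithm that, given $\varphi$, determines its case.*

In particular, the valid clusterings can be listed in time $f(k)n^{O(1)}$ if and only if $\varphi$ does not have selectors. Section 5 shows that all four cases occur.

## 3. ALGORITHMS

In this section we prove the upper bounds. One algorithm serves for all criteria, and the work lies in bounding the length of its list. We treat switches and free sets first, and then selectors.

**LEMMA 6.** *The valid clusterings with at most $k$ clusters can be listed, and $\mathrm{CLUSTER}(\varphi,\psi)$ decided, in time $(N(n,k)+1)\,n^{O(1)}$.*

**PROOF.** Insert the points one at a time, maintaining the list for the points inserted so far. Extend each entry to the new point in each of the at most $k$ ways, and keep the valid extensions. No solution is lost, because restrictions of valid clusterings are valid. The list never has more than $N(n,k)$ entries. At the end, test each entry for $\psi$ and for having exactly $k$ clusters. □

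A family of sets *shatters* $U$ if every subset of $U$ is the intersection of $U$ with a member of the family. By the Sauer–Shelah lemma [19], a family of subsets of an $n$-set that shatters no $D$-set has at most $(n+1)^D$ members.

### 3.1 Criteria without switches

**THEOREM 7.** *If there is no $p$-switch, then $N(n,n)\le n^{8p^2}$.*

**PROOF.** Identify a clustering with the set of pairs it separates. Suppose that the valid clusterings shatter a set of $4p^2$ pairs, viewed as a graph. A graph with no matching of size $p$ has a vertex cover of size less than $2p$. Our graph therefore has a matching of size $p$ or a vertex of degree at least $2p$.

A shattered matching is a switch. If a vertex $x$ has $2p$ neighbors $y_{i,1},y_{i,2}$, $i\in[p]$, we can keep every $y_{i,1}$ with $x$ and separate $y_{i,2}$ from $x$ exactly for $i\in I$. So these neighbors form a switch. Both alternatives are excluded, and the Sauer–Shelah lemma gives the bound. □

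### 3.2 Criteria without free sets

A *$k$-coloring* is a map $f:X\to[k]$. Its *$j$-class* is $f^{-1}(j)$. It is valid if its nonempty classes form a valid clustering.

**THEOREM 8.** *If there is no free set of $p$ points, then $N(n,k)\le n^{3pk^2}$ for $k\le n$.*

**PROOF.** The Natarajan dimension of a family of $k$-colorings is the largest size $D$ of a set $U$ with the following property. Each $x\in U$ can be assigned two distinct colors, so that every choice of one assigned color per point extends to a member of the family. Natarajan's lemma [16; 20, Lemma 29.4] bounds the size of the family by $n^Dk^{2D}$.

Suppose that $D\ge pk^2$ for the valid colorings. Then $p$ points of $U$ are assigned the same two colors, and they form a free set. Hence $D<pk^2$. □

### 3.3 Criteria without selectors

A bound on the Natarajan dimension will not suffice here. For a criterion with switches, that dimension grows with $k$.

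**THEOREM 9.** *If there is no $(p,m)$-selector, then $N(n,k)\le 2^{k^{O(1)}}(n+1)^{c}$, where $c=4p^3m(m+2)^p$.*

The proof has three steps. We first find one row of a selector in any large family of colorings. We then find $p$ rows whenever $p$ color classes vary almost independently. Finally, we show that in the absence of such independence, fixing a few classes sharply reduces the number of options for all the others. We may assume $k\ge2$.

Fix a linear order on $X$. For distinct $S,S'\subseteq X$, let $\delta(S,S')$ be the first point of their symmetric difference.

**DEFINITION 10 (REGULAR SEQUENCE).** *Let $f_1,\dots,f_{m+1}$ be colorings with distinct $j$-classes $S_1,\dots,S_{m+1}$, and put $x_t=\delta(S_t,S_{m+1})$ for $t\in[m]$. The sequence is $j$-regular if, for every $s\in[m]$:*

*(a) $f_s$ is constant on $\{x_t:t<s\}$ and constant on $\{x_t:t>s\}$;*

*(b) for every $t<s$, exactly one of $x_t$ and $x_s$ belongs to $S_s$.*

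By (b), the points $x_t$ are distinct. If the colorings are valid, these points form a $(1,m)$-selector. It will matter that the points depend only on the sets $S_t$.

**LEMMA 11.** *Let $K\ge2$ and $R=K^{K^m}$. Let $G$ be a set of $K$-colorings with distinct $j$-classes. If $|G|\ge R$, then at least $(|G|/R)^{m+1}$ sequences of members of $G$ are $j$-regular.*

**PROOF.** We first find one regular sequence in any $G_0\subseteq G$ of size $R$. For $u=1,\dots,K^m$, proceed as follows. Let $y_u$ be the first point on which the $j$-classes of the members of $G_{u-1}$ do not all agree. Let $\gamma_u$ be a most frequent color of $y_u$ in $G_{u-1}$, and let $G_u$ consist of the members that give it this color. Choose $g_u\in G_{u-1}$ whose $j$-class disagrees at $y_u$ with those of $G_u$. Since $|G_u|\ge K^{K^m-u}$, every step is possible, and the last set contains some coloring $h$.

The $j$-classes of $g_u$ and $h$ first differ at $y_u$. Also, $g_v(y_u)=\gamma_u$ whenever $u<v$, because $g_v\in G_u$. Choose a set $U_1$ of $K^{m-1}$ indices on which $\gamma_u$ has a common value $\gamma$. For $u<v$ in $U_1$, the $j$-class of $g_v$ contains $y_u$ if and only if $\gamma=j$, and contains $y_v$ if and only if $\gamma\ne j$.

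For $s=1,\dots,m$, let $u_s=\min U_s$. If $s<m$, let $U_{s+1}$ be a largest subset of $U_s\setminus\{u_s\}$ on which $v\mapsto g_{u_s}(y_v)$ is constant. Then $|U_s|\ge K^{m-s}$, since $\lceil (K^e-1)/K\rceil=K^{e-1}$ for $e\ge1$. The sequence $g_{u_1},\dots,g_{u_m},h$ is $j$-regular, with $x_t=y_{u_t}$.

Thus every $R$-subset of $G$ contains the $m+1$ terms of a regular sequence. Double counting gives at least $\binom{|G|}{m+1}/\binom{R}{m+1}\ge(|G|/R)^{m+1}$ regular sequences. □

For the rest of the proof of Theorem 9, assume that there is no $(p,m)$-selector, and set

$$w=m+1,\qquad E=(m+2)^p,\qquad K=k^{w^p},\qquad R=K^{K^m}.$$

The *width* of a family of colorings is the maximum, over all colors $j$, of the number of distinct $j$-classes of its members. In the next lemma, $k$ affects the leading factor but not the exponent.

**LEMMA 12.** *Let $F$ be a nonempty family of valid $k$-colorings of width at most the integer $M$, and let $j_1,\dots,j_p$ be distinct colors. Then the set*

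$$H=\{(f^{-1}(j_1),\dots,f^{-1}(j_p)):f\in F\}$$

*has fewer than $2R\,M^{p-1/E}$ elements.*

**PROOF.** Suppose not. Padding with dummy elements, write $H\subseteq A_1\times\dots\times A_p$ with $|A_i|=M$. For each $b\in H$, fix a coloring $f_b\in F$ that produces $b$.

Put $\rho_0=|H|/M^p$ and $\rho_{i+1}=(\rho_i/(2R))^w$. The numbers $\mu_i=\rho_i/(2R)$ are at most $1/(2R)$, so $\mu_{i+1}\ge\mu_i^{w+1}$. Since $\mu_0\ge M^{-1/E}$, we get $\mu_i\ge\mu_0^E\ge 1/M$ for $i\le p$. That is,

$$\rho_iM\ge 2R\qquad(0\le i\le p).\tag{1}$$

We construct sequences $\sigma_1,\dots,\sigma_p$, where $\sigma_i$ consists of $w$ distinct elements of $A_i$. We also construct sets $H_i\subseteq A_{i+1}\times\dots\times A_p$ with $|H_i|\ge\rho_iM^{p-i}$. For every $z\in H_i$ we require:

- The box $\sigma_1\times\dots\times\sigma_i\times\{z\}$ lies in $H$.
- For each $l\le i$, the colorings $f_b$ along every line of this box in direction $l$ form a $j_l$-regular sequence. (On such a line, coordinate $l$ runs through $\sigma_l$ and the other coordinates are fixed.)

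Start with $H_0=H$. Given $H_i$ with $i<p$, write $j=j_{i+1}$. For $z\in A_{i+2}\times\dots\times A_p$, let

$$\Gamma(z)=\{S\in A_{i+1}:(S,z)\in H_i\}.$$

For $S\in\Gamma(z)$, define the product coloring

$$g_{S,z}(x)=\big(f_{(b,S,z)}(x)\big)_{b\in\sigma_1\times\dots\times\sigma_i}.$$

It takes values in a set of $k^{w^i}\le K$ colors. Each of its components has $j$-class $S$, so its own class of color $(j,\dots,j)$ is also $S$. Consequently, if a sequence of these product colorings is $(j,\dots,j)$-regular, then each component sequence is $j$-regular.

Count the pairs $(z,\sigma)$ such that $\sigma\in\Gamma(z)^w$ and $(g_{S,z})_{S\in\sigma}$ is $(j,\dots,j)$-regular. The average of $|\Gamma(z)|$ is at least $\rho_iM$. By Lemma 11, convexity, and (1), the count is at least

$$\sum_z\left(\frac{\max\{|\Gamma(z)|-R,\,0\}}{R}\right)^{w}\ \ge\ M^{p-i-1}\left(\frac{\rho_iM}{2R}\right)^{w}.$$

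There are at most $M^w$ choices for $\sigma$. So one of them is paired with at least $\rho_{i+1}M^{p-i-1}$ values of $z$. Call it $\sigma_{i+1}$, and let $H_{i+1}$ be the set of these values. Lines in the new direction are regular by the choice of $\sigma_{i+1}$. Lines in the old directions are regular because $(S,z)\in H_i$ for all $S\in\sigma_{i+1}$. This completes the induction.

Since $\rho_p>0$, the set $H_p$ contains the empty tuple. Thus the whole box $\sigma_1\times\dots\times\sigma_p$ lies in $H$ and is regular in every direction. Write $\sigma_i=(S^i_1,\dots,S^i_w)$, and put $x_{i,t}=\delta(S^i_t,S^i_w)$ for $t\in[m]$.

These $pm$ points are distinct. Within a row, this follows from regularity. For different rows $i\ne i'$, note that $x_{i,t}$ belongs to some set of $\sigma_i$. Any set of $\sigma_i$ and any set of $\sigma_{i'}$ are classes of different colors in one coloring of the box, so they are disjoint.

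Finally, let $a\in[m]^p$ and $b=(S^1_{a_1},\dots,S^p_{a_p})$. For every $i$, the valid coloring $f_b$ is term number $a_i$ of a $j_i$-regular sequence whose points are $x_{i,1},\dots,x_{i,m}$. It therefore has the form required by Definition 3(b) in every row. So the points form a $(p,m)$-selector, a contradiction. □

Now set $\varepsilon=1/(2pE)$ and $M_0=(2Rk^p)^{2E}$.

**LEMMA 13.** *A family $F$ of valid $k$-colorings of width $M\ge M_0$ can be partitioned into at most $M^{2p}$ families of width at most $M^{1-\varepsilon}$.*

**PROOF.** A *condition* of length $r$ is a sequence $(j_1,S_1),\dots,(j_r,S_r)$, where each $S_l$ is the $j_l$-class of some member of $F$. A coloring *meets* the condition if its $j_l$-class is $S_l$ for every $l$. There are at most $(kM)^p\le M^{2p}$ conditions of length less than $p$, including the empty one.

Repeat the following step as long as possible. Find a condition of length less than $p$ such that the remaining colorings that meet it form a nonempty family of width at most $M^{1-\varepsilon}$. Remove this family and make it a part. No condition is used twice, so it suffices to show that nothing remains at the end.

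Suppose that a nonempty family $G$ remains. Consider any condition of length less than $p$ that is met in $G$. For some color $j$, the members of $G$ that meet it have more than $M^{1-\varepsilon}$ distinct $j$-classes. This color cannot already occur in the condition. So the condition has more than $M^{1-\varepsilon}$ extensions by a new color that are met in $G$.

Starting from the empty condition, we obtain more than $M^{p(1-\varepsilon)}$ conditions of length $p$, each with distinct colors and each met in $G$. At least

$$M^{p-1/(2E)}/k^p\ \ge\ 2R\,M^{p-1/E}$$

of them have the same sequence of colors, where the inequality uses $M\ge M_0$. This contradicts Lemma 12. □

**PROOF OF THEOREM 9.** We show by induction on $M$ that a family of valid $k$-colorings of width $M$ has at most $M_0^kM^{2p/\varepsilon}$ members. If $M<M_0$, it has at most $M^k$ members, because a coloring is determined by its classes. Otherwise, Lemma 13 and the induction hypothesis bound its size by

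$$M^{2p}\cdot M_0^k\,M^{(1-\varepsilon)2p/\varepsilon}=M_0^k\,M^{2p/\varepsilon}.$$

It remains to bound the width of the family of all valid $k$-colorings. Suppose that their $j$-classes shatter $pm$ points, and arrange these points as a grid. For every $a\in[m]^p$, some $j$-class contains all of the grid except the points $(i,a_i)$. The grid is then a selector, which is excluded. By the Sauer–Shelah lemma, the width is at most $(n+1)^{pm}$.

Hence $N(n,k)\le M_0^k(n+1)^{4p^3mE}$. Since $\log R=K^m\log K=k^{O(1)}$, we have $M_0^k=2^{k^{O(1)}}$. □

#### 3.3.1 Criteria without one-row selectors

When even a single row is impossible, linear time suffices to narrow the search to a list whose length depends only on $k$. The algorithm extends that of [1] from one criterion to all such criteria.

**THEOREM 14.** *Suppose that for some $m$ there is no $(1,m)$-selector. Then, in time $2^{k^{O(1)}}n$, one can compute a list of $2^{k^{O(1)}}$ clusterings that includes every valid clustering with at most $k$ clusters.*

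**PROOF.** Assume $k\ge2$, and let $R_1=k^{k^m}$. For any metric $Y$, let $\mathcal S$ be the set of clusters that occur in its valid clusterings with at most $k$ clusters. Each of these is the 1-class of a valid $k$-coloring, so Lemma 11 gives $|\mathcal S|<R_1$. In particular, $N(n,k)\le R_1^k$.

As in the preceding proof, $\mathcal S$ shatters no $m$ points. Consider the dual family, consisting of the sets $\{S\in\mathcal S:y\in S\}$ for $y\in Y$. Suppose it shattered $2^m$ clusters. Index these clusters by the subsets of $[m]$, and for each $i\in[m]$ choose a point that lies in exactly those whose index contains $i$. These $m$ points would be shattered by $\mathcal S$, which is impossible. So the dual family has at most $B=R_1^{2^m}$ members.

Call two points *twins* in $Y$ if they lie in the same members of $\mathcal S$. We have shown that there are at most $B$ classes of twins.

The algorithm maintains a set $Y\subseteq X$, initially empty. It adds the next point to $Y$ and finds the twin classes by Lemma 6. It keeps one point of each class, and removes the others after giving them pointers to the point kept. Thus $|Y|\le B+1$ always, and each round takes time $2^{k^{O(1)}}$.

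Twins in a subset of $X$ are also twins in $X$. Every valid clustering of $X$ with at most $k$ clusters is therefore obtained from one of the final set $Y$ by following the pointers. Each such extension takes $O(n)$ time, if we treat the points in reverse order of removal. □

## 4. HARDNESS AND DECIDABILITY

In this section we show that each obstruction, if it exists in all sizes, is generated by a template of bounded size. This yields both the decision procedure and the instances for the reductions.

A *shift* is a map $(i,t)\mapsto(\pi(i),\pi_i(t))$ from a subset of one grid into a grid, where $\pi$ and the $\pi_i$ are strictly increasing partial maps. It is a *row shift* if every $\pi_i$ is the identity. A metric on a grid is *homogeneous* if all shifts between its subsets preserve comparisons of distances. It is *row-homogeneous* if all row shifts do.

Let $\Lambda$ be a finite set of labels. An equivalence relation $\approx$ on $[p]\times\Lambda$ is *uniform* if the truth of $(i,\lambda)\approx(i',\lambda')$ depends only on $\lambda$, $\lambda'$, and whether $i=i'$. For $p\ge3$, the same rule defines an equivalence relation on any number of rows, since transitivity involves at most three rows. A labeling of the points of a grid then defines a clustering: two points are together if their (row, label) pairs are equivalent.

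**DEFINITION 15 (TEMPLATES).**

*(a) A free template is a row-homogeneous free set on $[q]\times[1]$.*

*(b) A switch template consists of a row-homogeneous metric on $[q]\times[2]$ and a uniform relation with $\Lambda=[2]\times[2]$, such that $(i,(1,1))\approx(i,(1,2))$ and $(i,(2,1))\not\approx(i,(2,2))$. Let $C_a$ be the clustering in which $(i,t)$ has label $(a_i,t)$. We require $C_a$ to be valid for every $a\in[2]^q$.*

*(c) A selector template consists of a homogeneous metric on $[q]\times[2q+1]$ and a uniform relation with $\Lambda=\{-1,0,1\}$, such that $(i,-1)\not\approx(i,0)$. Let $C_a$ be the clustering in which $(i,t)$ has label $\operatorname{sgn}(t-a_i)$. We require $C_a$ to be valid for $a=(q+1,\dots,q+1)$.*

**LEMMA 16.** *A criterion has free sets, switches, or selectors if and only if it has a template of the same kind. Given a template, an obstruction of any size can be built in time polynomial in that size. In the switches and selectors so built, all the clusterings $C_a$ are valid.*

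**PROOF.** We use Ramsey's theorem and its product form [14]. The product form says that, for fixed $r_1,\dots,r_P$, $s$, and number of colors, and for $m'$ large enough, every coloring of $\prod_i\binom{[m']}{r_i}$ is constant on $\prod_i\binom{B_i}{r_i}$ for some $s$-sets $B_i\subseteq[m']$. We need three consequences. After each selection, rows and positions are renumbered in order.

(R1) *For fixed $m$ and large $P$, a metric on $[P]\times[m]$ is row-homogeneous on a set of rows of any prescribed size.* For $r=1,\dots,4$ in turn, color each set of $r$ rows by the outcomes of all comparisons within it, and apply Ramsey's theorem.

(R2) *For fixed $P$ and large $m'$, in a metric on $[P]\times[m']$ we can keep $2q+1$ points per row so that shifts with $\pi$ the identity preserve comparisons.* For each vector with $\sum r_i\le4$ in turn, color the sets having $r_i$ points in row $i$ by the outcomes of their comparisons, and apply the product theorem.

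(R3) *For large $P$, an equivalence relation on $[P]\times\Lambda$ is uniform on some $q$ rows.* Ramsey's theorem gives $q$ rows on which the relation depends only on the labels and the sign of $i-i'$. Suppose that $(1,\lambda)\approx(2,\lambda')$. Then $(1,\lambda)\approx(3,\lambda')\approx(2,\lambda)$. Also $(2,\lambda')\approx(3,\lambda')$, and hence $(1,\lambda')\approx(2,\lambda')$. It follows that $(2,\lambda)\approx(1,\lambda')$. So the order of two distinct rows is irrelevant.

*From obstructions to templates.* For free sets, apply (R1).

For switches, use (R1) to obtain a row-homogeneous $2P$-switch with $P$ large. Take a valid clustering $C$ that separates the two points of a row exactly in the even rows. Define $(i,(s,t))\approx(i',(s',t'))$ to mean that $(2i-2+s,t)$ and $(2i'-2+s',t')$ are together in $C$. Give $[P]\times[2]$ the metric of the first $P$ rows. For every $a\in[2]^P$, the row shift $(i,t)\mapsto(2i-2+a_i,t)$ carries $C_a$ to a restriction of $C$. So $C_a$ is valid. Now apply (R3).

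For selectors, apply (R2) and then (R1) to a large selector. Every shift is a composition of the two types of shift they cover. We thus obtain a homogeneous $(P,2q+1)$-selector with $P$ large. Its valid clustering for $a=(q+1,\dots,q+1)$ induces an equivalence relation on $[P]\times\{-1,0,1\}$. Apply (R3).

*From templates to obstructions.* In this part we use all shifts for selectors, and only row shifts for the other two kinds. Any set of at most $q$ points of the target grid can be shifted into the template.

Compare two pairs of distinct points by shifting their union into the template and comparing there. By homogeneity, the outcome does not depend on the shift. The comparisons form a weak order, because any three pairs span at most $6\le q$ points and can be shifted together. Assign distances in $[1,2]$ according to this order. The result is a metric, and every shift into the template preserves its comparisons.

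Now take any $a$ and any set $Z$ of at most $q$ points. For a selector, shift $Z$ into the template so that positions below, equal to, and above $a_i$ go to positions below, equal to, and above $q+1$. For a switch, take any row shift and move the entries of $a$ with their rows. In both cases, uniformity shows that the restriction of $C_a$ to $Z$ becomes a restriction of a valid clustering of the template. Hence $C_a$ is valid, and it has the form required by Definition 3. For a free set, any partition of $Z$ into at most two parts shifts to a valid one. □

We can now give the side condition. It uses binary relations *Pair*, *Group*, and *Edge*. Let $\mathit{active}(x)$ abbreviate $\exists y\,[\mathit{Pair}(x,y)\wedge\neg C(x,y)]$, and let $\psi_0$ be the conjunction of

$$\forall x\,\big[\mathit{Group}(x,x)\to\exists y\,(\mathit{Group}(x,y)\wedge \mathit{active}(y))\big]$$

and

$$\forall x\,\forall y\,\big[\mathit{Edge}(x,y)\to\neg(\mathit{active}(x)\wedge \mathit{active}(y))\big].$$

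**THEOREM 17.** *If $\varphi$ has switches, then $\mathrm{CLUSTER}(\varphi,\psi_0)$ is NP-hard. If $\varphi$ has selectors, the problem is W[1]-hard and, under ETH, has no $f(k)n^{o(k)}$-time algorithm with $f$ computable. If $\varphi$ has free sets, it is NP-hard for $k=2$.*

**PROOF.** We reduce from Multicolored Independent Set. The input is a graph whose vertices are divided into groups $V_1,\dots,V_h$. By duplicating vertices, we may assume that all groups have the same size $\nu\ge2$. The question is whether some *transversal*, a set with one vertex from each group, is independent. This problem is NP-hard and W[1]-hard with parameter $h$. Under ETH it has no $f(h)(h\nu)^{o(h)}$-time algorithm [11, Chapters 13 and 14].

We construct a metric, an integer $k$, and disjoint pairs of points $(x_v,y_v)$, one pair for each vertex $v$, with the following property.

(∗) For each transversal $T$, some valid clustering with exactly $k$ clusters separates $x_v$ from $y_v$ exactly when $v\in T$.

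Each of the three constructions uses Lemma 16.

*Switches.* Take an $h\nu$-switch with one row $(x_v,y_v)$ for each vertex. Use $C_a$ with $a_v=2$ exactly for $v\in T$. Since $\approx$ is invariant under permutations of the rows and $|T|=h$, the number of clusters is the same for all $T$. Let $k$ be this number.

*Selectors.* Take an $(h,2\nu+1)$-selector. Give vertex number $u$ of $V_i$ the pair $(i,2u-1),(i,2u)$. Use $C_a$, with $a_i=2u$ when $T$ contains that vertex. All three labels occur in every row. So the number $k$ of clusters is the number of classes of $\approx$, which is independent of $T$ and at most $3h$.

*Free sets.* Take a free set of $2h\nu$ points and $k=2$. Separate $\{x_v:v\in T\}$ from the rest.

Let *Pair* consist of the pairs $(x_v,y_v)$. Let $\mathit{Group}(x_u,x_v)$ hold when $u$ and $v$ are in the same group, and $\mathit{Edge}(x_u,x_v)$ when they are adjacent. By (∗), an independent transversal gives a solution. Conversely, in any clustering that satisfies $\psi_0$, the vertices $v$ with $x_v$ active form an independent set that meets every group. This set contains an independent transversal.

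The reductions take polynomial time, and the second has $k\le3h$. All the claims follow. □

**PROOF OF THEOREM 5.** By Proposition 4, the four cases are exhaustive and exclusive. The upper bounds follow from Lemma 6 and Theorems 7–9, and the hardness results from Theorem 17.

For the lower bounds on $N$, a $\lfloor k/2\rfloor$-switch gives case 2, and a free set of $n$ points gives case 4. In case 3, let $p=\lfloor k/3\rfloor$ and $\nu=\lceil n/k\rceil$. A $(p,2\nu+1)$-selector has at most $n$ points when $n\ge3k$. Its $\nu^p$ vectors $a$ with even entries give distinct valid clusterings, each with at most $3p\le k$ clusters.

Finally, a template is specified by a weak order on the pairs of at most $q(2q+1)$ points and an equivalence relation on at most $4q$ elements. There are finitely many possibilities, and each can be checked against $\varphi$. By Lemma 16, this determines the case. □

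## 5. ALGORITHMS FOR WELL-SEPARATED CLUSTERS

In this section we return to the criterion of [13] and its relatives. We begin by relaxing it in two ways.

**DEFINITION 18 ($(\ell,r)$-SEPARATED).** *A violation is a set of distinct points $x,z,y_0,\dots,y_\ell$ such that $\neg C(x,z)$ and, for every $i$, $C(x,y_i)$ and $d(x,y_i)\ge d(x,z)$. A clustering is $(\ell,r)$-separated if it has no $r+1$ pairwise disjoint violations.*

Local well-separation is the case $\ell=r=0$. The parameter $\ell$ lets each point disregard $\ell$ members of its own cluster. The parameter $r$ allows, in particular, for $r$ arbitrary outliers.

The tree structure used in [6, 10, 13] does not survive either relaxation. If $\ell+r>0$, every partition of three points is valid, so valid clusters may overlap without being nested. Moreover, when all distances are equal, any $r$ points can be split off as singletons.

**THEOREM 19.** *For fixed $\ell,r\ge0$, the $(\ell,r)$-separated criterion falls under case 2. Hence, under any side condition, it can be decided in time $2^{k^{O(1)}}n^{O(1)}$ whether an $(\ell,r)$-separated clustering into $k$ clusters exists. For $r=0$, all $(\ell,0)$-separated clusterings with at most $k$ clusters can be listed in time $2^{k^{O(1)}}n^2$.*

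**PROOF.** The criterion is universal with $q=\max\{6,(r+1)(\ell+3)\}$. It has switches: use distance 1 within rows and 2 between rows, and let each row be one cluster or two singletons.

Consider a homogeneous row with positions $1,\dots,2q+1$, clustered as in Definition 3(b) with selected position $q+1$. We claim that it contains a violation. Suppose not, and take $x=q$ and $z=q+1$. The $q-1>\ell$ earlier points are in the cluster of $x$, so one of them, $y$, satisfies $d(y,x)<d(x,z)$. By homogeneity,

$$d(t_1,t_2)<d(t_2,t_3)\qquad\text{whenever }t_1<t_2<t_3.$$

Now take $x=q+2$. Positions $q$ and $q+1$ are separated, so one of them, $z$, lies outside the cluster of $x$. Each of the $q-1$ points $y>x$ lies in that cluster and satisfies $d(x,y)>d(z,x)$. This gives a violation, proving the claim.

A selector template has $q>r$ rows, so its clustering would have $r+1$ disjoint violations. By Lemma 16, the criterion does not have selectors.

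Let $r=0$. By (R2), a sufficiently long one-row selector would contain a homogeneous one of length $2q+1$, which the claim excludes. So Theorem 14 applies. Each candidate is tested in $O(n^2)$ time: for every $x$, find the nearest point outside its cluster, and count the cluster-mates that are at least as far. □

The other three cases are also represented by close relatives of this criterion.

**PROPOSITION 20.**

*(a) Global well-separation [13], in which every distance within a cluster is less than every distance between clusters, falls under case 1.*

*(b) The weak clusters of Bandelt and Dress [9], where $C(x,y)\wedge\neg C(x,z)$ implies $d(x,y)<\max\{d(x,z),d(y,z)\}$, fall under case 3.*

*(c) Non-strict local well-separation, where $C(x,y)\wedge\neg C(x,z)$ implies $d(x,y)\le d(x,z)$, falls under case 4.*

**PROOF.** (a) In a 2-switch, the distance in each row would be smaller than the distance in the other.

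(b) No three points are free, since the ends of a longest side cannot form a cluster without the third point. On the real line, every partition into intervals is valid. Placing the rows one after another on a line therefore gives selectors.

(c) A metric with all distances equal is a free set. □

Finally, we sharpen the candidate search of Theorem 14 for local well-separation itself. The spanning tree used in [13] and the single-linkage tree used in [6] are built from all $\binom n2$ distances. The one-pass algorithm of [1] compares each point with up to $2^{k-1}$ stored points. With several passes, $O(k)$ comparisons per point suffice to reach the same number of representatives. We use the familiar divisive step of splitting around two distant points.

A *pruning* of a tree of nested subsets of $X$ is a set of nodes that partitions $X$.

**THEOREM 21.** *In time $O(nk+\min\{n,2^k\}^2)$, one can build a binary tree of subsets of $X$ whose prunings include every locally well-separated clustering with at most $k$ clusters.*

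**PROOF.** Start with the single cell $X$ and perform $k-1$ rounds. In each round, split every cell $Y$ with at least two points as follows. Choose any $u\in Y$, and let $v\in Y$ be farthest from $u$. The new cells are $Y_1=\{x\in Y:d(x,u)<d(x,v)\}$ and $Y_2=Y\setminus Y_1$. A round takes $O(n)$ time.

Fix a locally well-separated clustering with at most $k$ clusters. If $Y$ meets more than one cluster, then $v$ lies outside the cluster of $u$. In that case $Y_1$ misses the cluster of $v$, and $Y_2$ misses the cluster of $u$. So each new cell meets fewer clusters than $Y$ did. After $k-1$ rounds, every cell lies within one cluster.

Choose one point from each of the at most $\min\{n,2^{k-1}\}$ cells. Build the single-linkage tree of these representatives in quadratic time. The restriction of the clustering to the representatives is locally well-separated, and every such clustering is a pruning of the single-linkage tree [6]. Replacing each representative by its cell gives the required tree. □

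**Remark.** Testing the nodes of this tree and running the usual dynamic program recovers the known $O(n^2)$ bound for the decision problem. Theorem 21 accelerates the search for candidates, not their verification.

## 6. CONCLUSIONS

We have extended the fixed-parameter algorithm for locally well-separated clustering to every universal criterion without selectors. No other universal criterion has a fixed-parameter listing algorithm. Unless FPT = W[1], no other remains fixed-parameter tractable under all side conditions.

The exponents in our general bounds are large, and we do not know whether $2^{k^{O(1)}}$ can always be replaced by $2^{O(k\log k)}$. We have also not classified the decision problem for a criterion without side conditions. A further direction is to treat criteria with quantifier alternation, such as the nearest-neighbor supported clusterings of [13].

## 7. REFERENCES

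[1] M. Ackerman and S. Dasgupta. Incremental clustering: The case for extra clusters. In *Advances in Neural Information Processing Systems 27*, 2014.

[2] A. Anand, E. Lee, D. Mazzali, and A. Sharma. Min-CSPs on complete instances II: Polylogarithmic approximation for Min-NAE-3-SAT. arXiv:2504.19051, 2025.

[3] A. Anand, E. Lee, and A. Sharma. Min-CSPs on complete instances. arXiv:2410.19066, 2024.

[4] R. P. Anstee and L. Lu. Unavoidable multicoloured families of configurations. arXiv:1409.4123, 2014.

[5] R. P. Anstee and A. Sali. Small forbidden configurations IV. *Combinatorica*, 25:503–518, 2005.

[6] M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *Proceedings of the 40th ACM Symposium on Theory of Computing*, 2008.

[7] M.-F. Balcan, Y. Liang, and P. Gupta. Robust hierarchical clustering. *Journal of Machine Learning Research*, 15, 2014.

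[8] J. Balogh and B. Bollobás. Unavoidable traces of set systems. *Combinatorica*, 25:633–643, 2005.

[9] H.-J. Bandelt and A. W. M. Dress. Weak hierarchies associated with similarity measures: An additive clustering technique. *Bulletin of Mathematical Biology*, 51:133–166, 1989.

[10] D. Bryant and V. Berry. A structured family of clustering and tree construction methods. *Advances in Applied Mathematics*, 27:705–732, 2001.

[11] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[12] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183–190, 1964.

[13] S. Gollapudi, R. Kumar, and D. Sivakumar. Programmable clustering. In *Proceedings of the 25th ACM Symposium on Principles of Database Systems*, 2006.

[14] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

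[15] I. Kaplan, A. Onshuus, and A. Usvyatsov. Additivity of the dp-rank. arXiv:1109.1601, 2011.

[16] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[18] F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30:264–286, 1930.

[19] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[20] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
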